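# The Robustness Cost of Least Squares Approximation in Adaptive LASSO Penalized Minimum Density Power Divergence Estimation: Sharp Rates for Panels with Outlying Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares approximation (LSA) makes penalized density power divergence (DPD) estimation fast in mixed-effect panel models. It replaces the objective by a quadratic built from the Hessian at a robust pilot estimate. We ask how much robustness survives this replacement. Let $s$ of the $n$ subjects carry arbitrary responses and covariates, generated without access to the errors of the other subjects. The normalized Hessian need not converge, yet we prove that the smallest eigenvalue of the Hessian is at least of order $n/\sqrt s$, and that this order is sharp. At penalty level $\lambda$, the worst-case error of the Adaptive LASSO-LSA estimator has exact order $\sqrt{s/n}+\min\{1,\lambda^{1/2}s^{1/4}\}$ for every bounded, nondegenerate design. Outliers can delete a relevant covariate when $\lambda^2s\to\infty$ and cannot when $\lambda^2s\to0$. Without the approximation the error is $O_p(\sqrt{s/n}+\lambda)$, and clipping the spectrum of the Hessian restores that rate.

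## 1. Introduction

Longitudinal studies often contain subjects whose records do not follow the model fitted to the rest, and both responses and covariates may be affected. The density power divergence of Basu et al. [1] limits the damage by giving each subject a bounded share of the objective function. Ghosh and Basu [2] extended it to non-homogeneous observations. Saraceno et al. [3] and Mandal et al. [4] developed it for mixed-effect and panel models.

Variable selection can be added through the Adaptive LASSO of Zou [5], at the price of a nonconvex problem for every penalty level. The least squares approximation of Wang and Leng [6], applied to longitudinal models by Hui et al. [7], avoids this price by penalizing a quadratic expansion around one pilot fit. Goswami and Mondal [8] recently combined the LSA with the DPD. They derive oracle properties at the uncontaminated model, and they argue from the robustness of the pilot and from simulations that the approximation preserves robustness.

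The approximation, however, also uses the Hessian at the pilot. A subject's contribution to that matrix is unbounded in its covariates and can be indefinite. The theory in [6, 7, 8] needs the normalized matrix to converge to a positive definite limit, which may fail under contamination. The closest robustness result we know is that of Shin and Park [9]. They transfer boundedness from a robust pilot to a penalized quadratic surrogate when only responses are contaminated and the quadratic is a fixed Gram matrix. Kepplinger [10] shows that good leverage points cause false selections under non-adaptive penalties, and uses adaptive weights against this. Mei et al. [11] control Hessians of nonconvex risks under tail conditions and a nondegenerate population Hessian. Arbitrary outliers guarantee neither.

This paper determines what the approximation costs. We bound the curvature of the contaminated objective at its global minimizer without any assumption on the values of the outliers. We then construct, for every admissible design, outliers that attain the bound. Together these give the exact worst-case rate of the estimator and the threshold at which it starts to lose relevant covariates.

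The upper bound uses the Gaussian integration by parts of Stein [12]. Its nearest precedent is the inequality between expected divergence and degrees of freedom for metric projections, due to Hansen and Sokol [13]; see also Mikkelsen and Hansen [14]. Bounding a response by a fluctuation in this way also recalls the Schwartz–Soffer inequality for random fields [15].

Sections 2–4 describe the model and the estimators. Section 5 states the results, Section 6 illustrates the rates, and Section 7 concludes. The proofs are in the Appendices.

## 2. Model Description

An uncontaminated subject $i\in\{1,\dots,n\}$ is observed at $m$ time points and satisfies
$$
y_i=x_i\beta+z_i\alpha_i+u_i,\qquad \alpha_i\sim N(0,\Sigma_\alpha),\quad u_i\sim N(0,\varsigma I_m). \tag{1}
$$
The designs $x_i\in\mathbb R^{m\times k}$ and $z_i\in\mathbb R^{m\times p}$ are nonrandom, and $\alpha_i$ and $u_i$ are independent. Thus $y_i$ has the normal density $f_{i\theta}$ with mean $x_i\beta$ and covariance $\Omega_i=z_i\Sigma_\alpha z_i^\top+\varsigma I_m$. We write $\tau=(\operatorname{vech}\Sigma_\alpha,\varsigma)$ and $\theta=(\beta,\tau)\in\mathbb R^d$. The true value is $\theta_0=(\beta_0,\tau_0)$, and the active set is $P_0=\{j:\beta_{0j}\ne0\}$.

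Let $\mathcal C_s$ be the class of data distributions of the following kind. There is a possibly random set $O$ of at most $s$ subjects whose records $(y_i,x_i,z_i)$ are arbitrary. Given $O$ and those records, the remaining subjects are independent and follow (1) at $\theta_0$.

The outliers may depend on one another, on $n$, on $\theta_0$ and on the design, and they need have no moments. The class covers Huber's gross-error model, conditionally on the number of outliers. It also covers the Cauchy covariate noise of [8] when that noise affects at most $s$ subjects.

## 3. Minimum Density Power Divergence Estimator

For a fixed $\gamma>0$, the DPD objective is
$$
H_n(\theta)=\sum_{i=1}^nW_i(\theta),\qquad W_i(\theta)=\int f_{i\theta}^{1+\gamma}(y)\,dy-\Big(1+\frac1\gamma\Big)f_{i\theta}^\gamma(y_i). \tag{2}
$$
The pilot $\tilde\theta=(\tilde\beta,\tilde\tau)$ is a measurable global minimizer of $H_n$ over a parameter set $\Theta$. We put $R=\nabla^2H_n(\tilde\theta)$. This matrix is positive semidefinite whenever $\tilde\theta$ is interior to $\Theta$.

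## 4. Variable Selection with the Adaptive LASSO Penalty

The DPD Adaptive LASSO-LSA estimator $\hat\theta=(\hat\beta,\hat\tau)$ of [8] minimizes
$$
Q(\theta)=\frac1{2n}(\theta-\tilde\theta)^\top R\,(\theta-\tilde\theta)+\lambda\sum_{j=1}^kw_j|\beta_j| \tag{3}
$$
over $\mathbb R^d$, where $w_j=1/|\tilde\beta_j|$. If $\tilde\beta_j=0$, we let $w_j$ be any number not smaller than $\sqrt n$.

When $\tilde\theta$ is interior, $Q$ is nonnegative and is quadratic on each orthant, so a minimizer exists. Our results hold for any choice of it. Otherwise we set $\hat\theta=\tilde\theta$. This case will have probability $O(1/n)$.

## 5. Asymptotic Properties under Contamination

The dimensions $m,k,p$ are fixed, and we impose the following regularity conditions.

**R1)** $\Theta$ is compact and convex, $\theta_0$ is an interior point, and $\Sigma_\alpha\succ0$ and $\varsigma>0$ throughout $\Theta$.

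**R2)** The designs in (1) are uniformly bounded. For some $c_0>0$, all $b\in\mathbb R^k$, all symmetric $S$ and all $u\in\mathbb R$,
$$
\frac1n\sum_{i=1}^n\big(\|x_ib\|^2+\|z_iSz_i^\top+uI_m\|_F^2\big)\ge c_0\big(\|b\|^2+\|S\|_F^2+u^2\big).
$$

**R3)** $m\ge2$, and $\beta_0$ has at least one nonzero and at least one zero coordinate.

Condition R2) concerns only the design before contamination. Throughout, $1\le s\le\epsilon_0n$. The small constant $\epsilon_0>0$ and the constants $c,C>0$ depend only on $\gamma$, $\theta_0$, $\Theta$, the dimensions and the bounds in R2). In limit statements, $s=s_n$ and $\lambda=\lambda_n\in(0,1]$ are deterministic sequences.

The first result is not specific to the DPD. In it, $G$ stands for the clean part of an objective and $h$ for the outlying part.

**Lemma 1 (Curvature inequality).** *Let $\xi\sim N(0,I_N)$ and let $\Theta$ be compact. Let $G(\theta,\xi)$ and the nonrandom function $h(\theta)$ be twice continuously differentiable, with $\nabla_\xi G$ and $\nabla^2_\xi G$ bounded on $\Theta\times\mathbb R^N$. Let $\tilde\theta$ be a measurable minimizer of $G(\cdot,\xi)+h$ over $\Theta$, and let $R$ be the Hessian in $\theta$ at that point. Write $\partial_a=\partial/\partial\xi_a$ and $g_a=\nabla_\theta\partial_aG(\tilde\theta,\xi)$. Define*
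$$
q_a=\sup_{v\in\mathbb R^d}\big(2g_a^\top v-v^\top Rv\big)
$$
*if $\tilde\theta$ is interior, and $q_a=0$ otherwise. Then*
$$
E\sum_{a=1}^Nq_a\le E\big[(\mathcal LG)(\tilde\theta,\xi)\big],\qquad \mathcal L=\sum_{a=1}^N(\partial_a^2-\xi_a\partial_a). \tag{4}
$$

At an interior minimizer with invertible $R$ we have $q_a=g_a^\top R^{-1}g_a$, so (4) controls the inverse Hessian. No derivative of $h$ appears on the right side. This is what allows arbitrary leverage in the next theorem.

**Theorem 1 (Curvature of the contaminated DPD objective).** *Suppose that R1)–R3) hold.*

a) **Lower bound.** *For every $t>0$,*
$$
\sup_{\mathcal C_s}P\Big(\operatorname{eig}_{\min}(R)\le t\,\frac n{\sqrt s}\Big)\le C\Big(t+\frac1n\Big).
$$

b) **Sharpness.** *If $s\to\infty$ and $t=t_n\to\infty$, the same supremum tends to one.*

Outliers can therefore inflate the inverse Hessian by a factor of order $\sqrt s$, and by no more. The factor depends on their number, so it diverges even when their proportion vanishes. To state the effect on the estimator, define
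$$
r_n(\lambda)=\sqrt{s/n}+\min\{1,\lambda^{1/2}s^{1/4}\}. \tag{5}
$$

**Theorem 2 (Exact worst-case rate of the DPD Adaptive LASSO-LSA estimator).** *Suppose that R1)–R3) hold.*

a) **Upper bound.** *For every $T\ge1$,*
$$
\sup_{\mathcal C_s}P\big(\|\hat\beta-\beta_0\|>T\,r_n(\lambda)\ \text{for some }\lambda>0\big)\le C\Big(\frac1{T^2}+\frac1n\Big).
$$

b) **Lower bound.** *If $s\to\infty$ and $D_n=o(r_n(\lambda))$, then*
$$
\sup_{\mathcal C_s}P\big(\|\hat\beta-\beta_0\|\ge D_n\big)\to1 .
$$

Part a) holds along the whole regularization path, so it also applies to a data-driven $\lambda$. The next theorem describes the selected model.

**Theorem 3 (Variable selection).** *Suppose that R1)–R3) hold.*

a) **Retention.** *If $\lambda^2s\to0$, then $\inf_{\mathcal C_s}P(\hat\beta_j\ne0\text{ for all }j\in P_0)\to1$.*

b) **Deletion.** *If $\lambda^2s\to\infty$, then $\sup_{\mathcal C_s}P(\hat\beta_j=0)\to1$ for each $j\in P_0$.*

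c) **False inclusion.** *If $s\to\infty$, then $\sup_{\mathcal C_s}P(\hat\beta_j\ge c\sqrt{s/n})\to1$ for each $j\notin P_0$.*

The oracle theory of [8] requires $\sqrt n\lambda\to0$ in order to remove shrinkage bias. Parts a) and b) give this condition a second role. When a small fixed fraction of subjects is outlying, $\lambda\asymp n^{-1/2}$ is the boundary beyond which a covariate with a fixed nonzero effect can be lost. Part c) shows that selection consistency fails in the worst case however slowly $s$ grows.

The last theorem shows that the extra term in (5) is due to the approximation and can be removed.

**Theorem 4 (Comparison and remedy).** *Suppose that R1)–R3) hold. The following statements are uniform over $\mathcal C_s$.*

a) **No approximation.** *The pilot has error $O_p(\sqrt{s/n})$. A minimizer of $H_n/n+\lambda\sum_jw_j|\beta_j|$ over $\Theta$ has error $O_p(\sqrt{s/n}+\lambda)$.*

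b) **Clipped Hessian.** *In (3), clip the eigenvalues of $R/n$ to a fixed interval $[1/K,K]$. The resulting estimator has error $O_p(\sqrt{s/n}+\lambda)$. If $\lambda\to0$ and $s=o(n\lambda)$, it selects exactly $P_0$ with probability tending to one.*

Theorem 4 follows from standard arguments and is included for comparison. The square-root order of the pilot's error is familiar from the bias theory of robust regression [16].

## 6. Illustration

The table evaluates Theorems 2 and 4 in three regimes. Its entries are theoretical orders, and no simulation is involved.

| $\lambda$ | $s$ | Error bound without LSA, or with clipping | Worst-case error with LSA |
|---|---|---|---|
| $n^{-0.6}$ | $n^{0.2}$ | $n^{-0.4}$ | $n^{-0.25}$ |
| $n^{-0.6}$ | $n^{0.8}$ | $n^{-0.1}$ | $n^{-0.1}$ |
| $n^{-0.4}$ | $n^{0.9}$ | $n^{-0.05}$ | $1$ (inconsistent) |

Under the tuning conditions $\sqrt n\lambda\to0$ and $n\lambda\to\infty$ of [8], the LSA has a strictly slower worst-case rate than its pilot whenever $1\ll s\ll(n\lambda)^2$. This range is never empty.

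## 7. Conclusion

The least squares approximation preserves part of the robustness of the DPD. With oracle tuning, the estimator stays within $o_p(1)$ of its pilot and retains all relevant covariates, whatever the leverage of the outliers. It does not preserve the pilot's rate, and the additional error has exact order $\min\{1,\lambda^{1/2}s^{1/4}\}$. Clipping the Hessian removes this term at the cost of one eigendecomposition.

The results concern a global pilot, fixed dimensions, and outliers generated without access to the clean errors. The outliers in our lower bounds are deliberately extreme and are not meant to describe typical data. The probability of deletion at the boundary $\lambda^2s\asymp1$ and the case of growing $k$ remain open.

## Appendix A: Proof of Lemma 1

The optimal value $V(\xi)=\min_\Theta\{G(\theta,\xi)+h(\theta)\}$ is Lipschitz. The function $G(\tilde\theta(\xi),\cdot)+h(\tilde\theta(\xi))$ lies above $V$ and equals it at $\xi$. Hence $\partial_aV(\xi)=\partial_aG(\tilde\theta,\xi)$ wherever $V$ is differentiable, which is almost everywhere.

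Let $\mathbf 1_a$ be the $a$th coordinate vector and set
$$
D_\eta(\xi)=\eta^{-2}\{V(\xi+\eta\mathbf 1_a)+V(\xi-\eta\mathbf 1_a)-2V(\xi)\}.
$$
Using $\tilde\theta$ as a competitor at both shifted points gives $D_\eta\le\sup|\partial_a^2G|$ and $\limsup_{\eta\to0}D_\eta\le\partial_a^2G(\tilde\theta,\xi)$. If $\tilde\theta$ is interior, we may instead use $\tilde\theta\mp\eta v$ at $\xi\pm\eta\mathbf 1_a$. Taylor's formula then gives
$$
\limsup_{\eta\to0}D_\eta\le\partial_a^2G(\tilde\theta,\xi)-2g_a^\top v+v^\top Rv
$$
for every $v$. In all cases, therefore, $\limsup D_\eta\le\partial_a^2G(\tilde\theta,\xi)-q_a$.

Now move the second difference onto the Gaussian density. Dominated convergence and one integration by parts give
$$
\lim_{\eta\to0}ED_\eta=E[(\xi_a^2-1)V]=E[\xi_a\partial_aV]=E[\xi_a\partial_aG(\tilde\theta,\xi)].
$$
Since $D_\eta$ is bounded above, the reverse Fatou lemma yields
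$$
E[\xi_a\partial_aG(\tilde\theta,\xi)]\le E[\partial_a^2G(\tilde\theta,\xi)]-Eq_a .
$$
Summing over $a$ proves (4). ∎

## Appendix B: Proof of Theorem 1(a)

**Preliminaries.** For independent smooth random functions $\phi_i$ on a fixed compact convex body of dimension $d'$,
$$
E\Big\|\sum_i(\phi_i-E\phi_i)\Big\|_{C^l}^2\le C\sum_iE\|\phi_i\|^2_{C^{l+d'}}. \tag{B.1}
$$
Indeed, the Sobolev space $H^{l+d'}$ embeds in $C^l$, and variances add in a Hilbert space.

Condition on $O$ and its records. Write $H_n=G+h$, where $G=\sum_{i\notin O}W_i$, and put $\bar G=EG$. Since $\Omega_i\succeq\varsigma I_m$, every record satisfies $|W_i|\le C$ on $\Theta$, so $|h|\le Cs$.

For $i\notin O$, write $y_i=x_i\beta_0+\Omega_{i0}^{1/2}\xi_i$, where $\Omega_{i0}$ is the true covariance, and stack the $\xi_i$ into $\xi$. Each derivative of these $W_i$ in $(\theta,\xi_i)$ is uniformly bounded. If $\epsilon_0$ is small, R2) still holds, with constant $c_0/2$, when the sum is restricted to $i\notin O$.

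**The pilot.** The difference $EW_i(\theta)-EW_i(\theta_0)$ is the DPD between two normal laws. It is positive unless the laws coincide, and it has a positive definite Hessian in the mean and covariance where they do. By compactness it is at least $c\{\|x_i(\beta-\beta_0)\|^2+\|\Omega_i-\Omega_{i0}\|_F^2\}$. Consequently
$$
\bar G(\theta)-\bar G(\theta_0)\ge cn\|\theta-\theta_0\|^2\quad\text{on }\Theta. \tag{B.2}
$$
Put $Z=\|G-\bar G\|_{C^2(\Theta)}$, so that $EZ^2\le Cn$ by (B.1). The inequality $H_n(\tilde\theta)\le H_n(\theta_0)$ gives $cn\|\tilde\theta-\theta_0\|^2\le CZ\|\tilde\theta-\theta_0\|+Cs$. Hence
$$
\|\tilde\theta-\theta_0\|\le C\big(Z/n+\sqrt{s/n}\big),\qquad E\|\tilde\theta-\theta_0\|^2\le Cs/n. \tag{B.3}
$$

Fix $a_0\le\frac12\min_{j\in P_0}|\beta_{0j}|$ so small that the closed ball of radius $2a_0$ about $\theta_0$ is interior to $\Theta$ and $\nabla^2\bar G\succeq cnI$ on it. This is possible by (B.2), because the third derivatives of $\bar G$ are $O(n)$. For small $\epsilon_0$, (B.3) and Chebyshev's inequality show that
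$$
\mathcal E=\{\|\tilde\theta-\theta_0\|\le a_0\}
$$
has probability at least $1-C/n$.

**The right side of (4).** The function $\mathcal LG=\sum_{i\notin O}\mathcal LW_i$ is a sum of independent terms, each with mean zero at every fixed $\theta$. By the Cauchy–Schwarz inequality, (B.1) and (B.3),
$$
\begin{aligned}
E[\mathcal LG(\tilde\theta,\xi)]&=E[\mathcal LG(\tilde\theta,\xi)-\mathcal LG(\theta_0,\xi)]\\
&\le C\big(E\|\mathcal LG\|_{C^1(\Theta)}^2\big)^{1/2}\big(E\|\tilde\theta-\theta_0\|^2\big)^{1/2}\le C\sqrt s .
\end{aligned} \tag{B.4}
$$

**The left side of (4).** Define the symmetric matrix $\Gamma(\theta)$ by
$$
v^\top\Gamma(\theta)v=\sum_{i\notin O}\|\nabla_{\xi_i}\partial_vW_i(\theta)\|^2,
$$
where $\partial_v$ is the derivative in $\theta$ along $v$. Then $\Gamma(\tilde\theta)=\sum_ag_ag_a^\top$.

The expectation of the $i$th summand is a quadratic form in $(\partial_v(x_i\beta),\partial_v\Omega_i)$. Its coefficients depend continuously on the fitted and true means and covariances, which range over a compact set. The form is positive definite. If it vanishes, then $f_{i\theta}^\gamma\,\partial_v\log f_{i\theta}$ is constant in $y$, and hence zero, because it decays at infinity. The quadratic polynomial $\partial_v\log f_{i\theta}$ then vanishes, which forces both arguments of the form to be zero.

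Compactness and R2) now give $E\Gamma(\theta)\succeq2cnI$ on $\Theta$. By (B.1) and Chebyshev's inequality, the event $\mathcal E'=\{\Gamma(\theta)\succeq cnI\text{ for all }\theta\in\Theta\}$ has probability at least $1-C/n$.

On $\mathcal E\cap\mathcal E'$, restrict the supremum defining $q_a$ to multiples of a unit eigenvector for the smallest eigenvalue of $R$. This gives
$$
\sum_aq_a\ge\frac{cn}{\operatorname{eig}_{\min}(R)},
$$
where the right side is infinite if $R$ is singular. Since $q_a\ge0$, Lemma 1, (B.4) and Markov's inequality give
$$
P\big(\mathcal E\cap\mathcal E'\cap\{\operatorname{eig}_{\min}(R)\le tn/\sqrt s\}\big)\le Ct.
$$
No constant depends on the conditioning, so the result follows. ∎

## Appendix C: Proof of Theorems 2(a), 3(a) and 4

We work on $\mathcal E$. There $R\succeq0$, all weights satisfy $w_j\ge c$, and $w_j\le C$ for $j\in P_0$. Let $\Delta=\hat\theta-\tilde\theta$. From $Q(\hat\theta)\le Q(\tilde\theta)\le k\lambda$ we obtain
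$$
\Delta^\top R\Delta\le2kn\lambda,\qquad \|\hat\beta\|\le C. \tag{C.1}
$$
By Theorem 1(a), outside an event of probability $C(t+1/n)$,
$$
\|\Delta\|^2\le2k\lambda\sqrt s/t\quad\text{for all }\lambda>0. \tag{C.2}
$$

**Theorem 2(a).** We may assume that $T$ is large. Taking $t=8k/T^2$ in (C.2) and using (C.1) gives $\|\hat\beta-\tilde\beta\|\le\frac T2\min\{1,\lambda^{1/2}s^{1/4}\}$. Chebyshev's inequality applied to (B.3) bounds the error of the pilot.

**Theorem 3(a).** If $\lambda^2s\to0$, then $\Delta=o_p(1)$ by (C.2). On $\mathcal E$ we have $|\tilde\beta_j|\ge a_0$ for all $j\in P_0$, and the claim follows.

**Theorem 4(a).** The bound for the pilot is (B.3). Let $\varrho$ be the distance from the penalized minimizer to $\theta_0$. Its penalty falls short of the penalty at $\theta_0$ by at most $C\lambda\varrho$. Comparison with $\theta_0$ therefore gives
$$
c\varrho^2\le CZ\varrho/n+Cs/n+C\lambda\varrho,
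$$
which is the stated rate.

**Theorem 4(b).** Let $M$ be the clipped matrix, let $\Delta$ now refer to the clipped estimator, and put $d_n=\|\tilde\theta-\theta_0\|+n^{-1/2}$. Compare the estimator with the point obtained from $\tilde\theta$ by setting the inactive coefficients to zero. This gives
$$
\frac{\|\Delta\|^2}{2K}\le\frac K2d_n^2+C\lambda\|\Delta\|,
$$
so $\|\Delta\|\le C_K(d_n+\lambda)$.

If an inactive coefficient $j$ is estimated as nonzero, stationarity gives
$$
\lambda/d_n\le\lambda w_j=|(M\Delta)_j|\le C_K(d_n+\lambda).
$$
When $\lambda\to0$ and $s=o(n\lambda)$, we have $d_n^2=o_p(\lambda)$, so this event has vanishing probability. The active coefficients are retained by consistency. ∎

## Appendix D: Proof of Theorem 1(b)

Relabel the covariates so that $\beta_{01}\ne0=\beta_{02}$. Write $\delta=\beta-\beta_0$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^k$. Throughout, $s\to\infty$.

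A Gaussian integral shows that $Ef_{i\theta}^\gamma(y_i)$ depends on $\beta$ only through the factor $\exp\{-\frac12\delta^\top x_i^\top(\Omega_i/\gamma+\Omega_{i0})^{-1}x_i\delta\}$. Hence, for every $\tau$,
$$
\delta\mapsto\bar G(\beta_0+\delta,\tau)\ \text{ is even and is minimized at }\delta=0. \tag{D.1}
$$

All our outlying records have $z_i=0$. Such a record is specified by its residual vector $y_i-x_i\beta$, which can be any affine function of $\beta$. It contributes
$$
A_0(\varsigma)-A_1(\varsigma)\exp\{-\gamma\|y_i-x_i\beta\|^2/(2\varsigma)\}
$$
to $H_n$, where $A_0$ and $A_1$ are smooth and positive. The $\varsigma$-derivatives of this contribution are bounded uniformly in the record.

We use two kinds of records, placed on a fixed set of subjects. *Pins* confine $\beta$ to a line, and *shaping records* flatten the objective along that line.

**Step 1: Pins.** For $\eta\in[0,1]$ and $\zeta\ge0$, define
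$$
\ell_2(\beta)=\delta_2-\eta\delta_1-\zeta,\qquad \ell_j(\beta)=\delta_j\quad(3\le j\le k).
$$
For each $j\ge2$, include $s_1=\lfloor s/k\rfloor$ records with residual vector $(n^4\ell_j(\beta),0,\dots,0)$.

We claim that the following holds for a small constant $\iota\in(0,1)$. Suppose that $n\zeta^2\le\iota s_1$. Suppose also that there are at most $\iota s_1$ further outliers, whose total contribution depends only on $(\beta_1,\varsigma)$ and has Hessian $O_p(n)$ uniformly. Then
$$
\ell_j(\tilde\beta)=O_p(n^{-7}),\qquad \ell_j(\hat\beta)=O_p(n^{-3})\qquad(2\le j\le k). \tag{D.2}
$$

To prove this, put $E_j=\exp\{-\gamma n^8\ell_j(\tilde\beta)^2/(2\tilde\varsigma)\}$ and $\theta'=(\beta_0+\zeta e_2,\tilde\tau)$. On $\mathcal E$ the point $\theta'$ lies in $\Theta$, and all $\ell_j$ vanish there. By (D.1) and (B.3),
$$
0\le H_n(\theta')-H_n(\tilde\theta)\le Cn\zeta^2+O_p(\sqrt s)+C\iota s_1-s_1A_1(\tilde\varsigma)\sum_{j\ge2}(1-E_j).
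$$
For small $\iota$, all $E_j$ therefore exceed $1/2$ with probability tending to one.

Only $G$ and the $j$th pins depend on $\beta_j$ when $j\ge2$. Thus $\partial H_n/\partial\beta_j=0$ gives $s_1n^8|\ell_j(\tilde\beta)|\le Cn$, which is the first claim. The same bound shows that the $j$th pins together have second derivative at least $n^8$ in $\ell_j$, and that their other second derivatives in $(\ell_j,\varsigma)$ are $O(n)$. By (C.1) and (C.2),
$$
n^8\sum_{j\ge2}\{\ell_j(\hat\beta)-\ell_j(\tilde\beta)\}^2\le\Delta^\top R\Delta+O_p(n)\|\Delta\|^2=O_p(n^{3/2}).
$$
This proves the second claim.

**Step 2: A mixture representation.** For integers $l\ge0$ and $q\in\{0,1\}$, let
$$
K_{lq}(t,\varsigma)=A_1(\varsigma)\exp\{-(4^lt^2+q)/\varsigma\}.
$$
Fix $\varsigma^*$ in the range of $\varsigma$ on $\Theta$. Let $g_0,g_1$ be smooth functions supported in $[-3,3]$, with $C^{11}$ norms at most $\varepsilon$. We claim that there are real functions $\psi_{lq}$ with
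$$
|\psi_{lq}(a)|\le C\varepsilon\,2^{-9l}(1+a^2)^{-1} \tag{D.3}
$$
such that $\Psi(t,\varsigma)=\sum_{l,q}\int\psi_{lq}(a)K_{lq}(t-a,\varsigma)\,da$ satisfies
$$
\Psi(\cdot,\varsigma^*)=g_0,\qquad\partial_\varsigma\Psi(\cdot,\varsigma^*)=g_1. \tag{D.4}
$$

We use a Littlewood–Paley decomposition. Let $\mathcal F$ be the Fourier transform in $t$. Let $M_l(\omega)$ be the $2\times2$ matrix with columns $(\mathcal FK_{lq},\partial_\varsigma\mathcal FK_{lq})^\top$, $q=0,1$, evaluated at $\varsigma^*$. Then $M_l(\omega)=2^{-l}M_0(2^{-l}\omega)$. Since $K_{01}=e^{-1/\varsigma}K_{00}$,
$$
\det M_0=(\varsigma^*)^{-2}e^{-1/\varsigma^*}(\mathcal FK_{00})^2>0 .
$$
Take an even, smooth dyadic partition of unity $(\varphi_l)$, with $\varphi_0$ supported in $|\omega|\le2$ and $\varphi_l$ in $2^{l-1}\le|\omega|\le2^{l+1}$ for $l\ge1$. Define
$$
(\mathcal F\psi_{l0},\mathcal F\psi_{l1})^\top=\varphi_lM_l^{-1}(\mathcal Fg_0,\mathcal Fg_1)^\top .
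$$

The multiplier $\varphi_lM_l^{-1}$ is real and even, and it is $O(2^l)$ together with its first two derivatives. The transforms $\mathcal Fg_q$ and their first two derivatives are $O(\varepsilon(1+|\omega|)^{-11})$. Hence $\mathcal F\psi_{lq}$ and its second derivative have $L^1$ norm $O(\varepsilon2^{-9l})$, which gives (D.3). Summing over $l$ gives (D.4).

**Step 3: The law of the shaping records.** Let $\kappa=\kappa_n$ satisfy $\kappa\to0$ and $\kappa\sqrt s\to\infty$. Put
$$
s_0=\lfloor\iota s_1\rfloor,\qquad\rho=(\Lambda^{-3}s_0/n)^{1/2},\qquad t=\delta_1/\rho .
$$
The large constant $\Lambda$ is fixed at the end of this step. Until then, no other constant depends on it.

There will be $s_0$ shaping records. A record with label $(l,q,a)$ has residual vector $(2/\gamma)^{1/2}(2^l(t-a),q,0,\dots,0)$, so it contributes $A_0(\varsigma)-K_{lq}(t-a,\varsigma)$. We start from the label density
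$$
\pi_{lq}(a)=c_12^{-9l}\frac{\Lambda}{\Lambda^2+a^2},
$$
where $c_1$ makes the total mass $1/2$. For $\tau\in U=\{\|\tau-\tau_0\|\le a_0\}$, define
$$
\begin{aligned}
F_0(t,\tau)={}&\bar G(\beta_0+\rho te_1,\tau)+(k-1)s_1\{A_0(\varsigma)-A_1(\varsigma)\}\\
&+s_0\Big\{A_0(\varsigma)-\sum_{l,q}\int\pi_{lq}(a)K_{lq}(t-a,\varsigma)\,da\Big\}.
\end{aligned}
$$
A convolution of symmetric unimodal functions is largest at zero. Together with (D.1), this shows that $F_0(\cdot,\tau)$ is even and is minimized at $t=0$.

The outlying terms add only $O(s)$ to the $\tau$-derivatives. For small $\epsilon_0$ and $|t|\le3$, therefore, $\nabla_\tau^2F_0\succeq cnI$ on $U$. The minimizer $\tau^*=(\Sigma^*,\varsigma^*)$ of $F_0(0,\cdot)$ lies within $Cs/n$ of $\tau_0$.

For $x$ near zero, let $\Sigma(x)$ be the solution near $\Sigma^*$ of $\nabla_\Sigma\bar G(\beta_0+xe_1,\Sigma,\varsigma^*)=0$. By the implicit function theorem it is even, its derivatives are bounded uniformly in $n$, and $\Sigma(0)=\Sigma^*$. Set $\tau(t)=(\Sigma(\rho t),\varsigma^*)$ and
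$$
f_0(t)=\frac{F_0(t,\tau(t))-F_0(0,\tau^*)}{s_0},\qquad f_1(t)=\frac{\partial_\varsigma F_0(t,\tau(t))}{s_0}.
$$
Both functions are even and vanish at zero. On $[-3,3]$, their derivatives of order $i\ge2$ are $O(n\rho^i/s_0+\Lambda^{-1-i})$, as one sees by differentiating $\pi_{lq}$ in the convolutions. Their $C^{11}[-3,3]$ norms are therefore $O(\Lambda^{-3})$.

For $i=1,2$, fix a smooth $\chi_i$ with values in $[0,1]$, equal to one on $[-i,i]$ and supported in $[-i-1,i+1]$. Apply Step 2 to
$$
g_0=-\chi_2f_0-\chi_1\,(\Lambda^{-2}-\kappa t^2),\qquad g_1=-\chi_2f_1 .
$$
Once $4\kappa\le\Lambda^{-2}$, we may take $\varepsilon=C\Lambda^{-2}$. Since $\pi_{lq}(a)\ge c_1\Lambda^{-1}2^{-9l}(1+a^2)^{-1}$, the bound (D.3) gives $|\psi_{lq}|\le\pi_{lq}$ for large $\Lambda$. Hence $\pi_{lq}-\psi_{lq}$ is nonnegative and has total mass at most one.

Draw the $s_0$ labels from this density, independently of one another and of the clean data. Assign the remaining probability to the record with constant residual $(n,0,\dots,0)$. Its contribution is $A_0(\varsigma)$ up to an exponentially small error, which we absorb into the remainders below. This defines a member of $\mathcal C_s$.

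Put $F=F_0+s_0\Psi$. It is obtained from $F_0$ by replacing $\pi_{lq}$ with the actual label density, and it too satisfies $\nabla_\tau^2F\succeq cnI$ for $|t|\le3$. By (D.4), for $|t|\le2$,
$$
\nabla_\tau F(t,\tau(t))=0,\qquad F(t,\tau(t))=F_0(0,\tau^*)-s_0\chi_1(t)(\Lambda^{-2}-\kappa t^2). \tag{D.5}
$$
For $|t|>2$ we use $F_0(t,\tau)\ge F_0(0,\tau)$, $|g_0(t)|\le C\Lambda^{-3}$ and $|\partial_\varsigma\Psi|\le C\Lambda^{-2}$. These give
$$
F(t,\tau)-F_0(0,\tau^*)\ge cn\|\tau-\tau^*\|^2-Cs_0\Lambda^{-3}-Cs_0\Lambda^{-2}\|\tau-\tau^*\|\ge-C's_0\Lambda^{-3}.
$$
Fix $\Lambda\ge2C'$ large enough for the earlier requirements. Combining the last display with (D.5) and convexity in $\tau$, we obtain for large $n$
$$
F(t,\tau)\ge F(0,\tau^*)+\kappa s_0\qquad(|t|\ge1,\ \tau\in U). \tag{D.6}
$$

**Step 4: The sample Hessian.** Let $0\le\eta,\zeta\le1/n$. The Hessian of the shaping records is at most $C\rho^{-2}$ times the sum of $4^l$ over their labels, which is $O_p(n)$. Thus (D.2) applies.

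Consider the points $\theta\in\Theta$ with $\tau\in U$, $\|\theta-\theta_0\|\le C\sqrt{s/n}$ and $\max_j|\ell_j(\beta)|\le n^{-6}$. This set contains $(\beta_0+\zeta e_2,\tau^*)$, and it contains $\tilde\theta$ with probability tending to one. On it, $t=\delta_1/\rho$ is bounded and $\|\delta-\delta_1e_1\|\le C/n$.

Since $E2^{8l}\le C$, the bound (B.1) shows that the centered sum of the shaping contributions has $C^2$ norm $O_p(\sqrt s)$ in $(t,\varsigma)$. Recall also that $Z=O_p(\sqrt n)$. Uniformly on the set just described, therefore,
$$
\begin{aligned}
H_n(\theta)&=F(t,\tau)+(G-\bar G)(\theta_0)+O_p(\sqrt s),\\
\nabla_\tau H_n(\theta)&=\nabla_\tau F(t,\tau)+O_p(\sqrt n).
\end{aligned}
$$

Let $\tilde t=\tilde\delta_1/\rho$. The first line and the minimality of $\tilde\theta$ give $F(\tilde t,\tilde\tau)\le F(0,\tau^*)+O_p(\sqrt s)$. Since $\kappa s_0/\sqrt s\to\infty$, (D.6) shows that $|\tilde t|<1$ with probability tending to one. The second line, (D.5) and strong convexity then give $\tilde\tau-\tau(\tilde t)=O_p(n^{-1/2})$.

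Now take
$$
v=\big(e_1+\eta e_2,\ \tau'(\tilde t)/\rho\big).
$$
This vector is bounded and changes neither $\varsigma$ nor any $\ell_j$, so the pins contribute nothing to $v^\top Rv$. With $\dot v=(1,\tau'(\tilde t))$, the same fluctuation bounds give
$$
v^\top Rv=\rho^{-2}\,\dot v^\top\nabla^2F(\tilde t,\tilde\tau)\,\dot v+O_p\big(\sqrt n+\rho^{-2}\sqrt s\big).
$$
The leading term is $O(n)$-Lipschitz in $\tilde\tau$, so replacing $\tilde\tau$ by $\tau(\tilde t)$ changes it by $O_p(\sqrt n)$. After this replacement, (D.5) identifies it as
$$
\rho^{-2}\frac{d^2}{dt^2}F(t,\tau(t))\Big|_{t=\tilde t}=2\kappa s_0\rho^{-2}=2\Lambda^3\kappa n .
$$
All remainders are $O_p(n/\sqrt s)$. Therefore
$$
v^\top Rv=O_p(\kappa n). \tag{D.7}
$$
Since $\|v\|\ge1$, the choice $\kappa=\min\{t_n^{1/2},s^{1/4}\}/\sqrt s$ proves Theorem 1(b). ∎

## Appendix E: Proof of Theorems 2(b), 3(b) and 3(c)

We keep the notation of Appendix D, in which covariate 1 is any active covariate and covariate 2 is any inactive one.

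Suppose that $\mathcal E$ holds and that $v_j=0$ for every $j\le k$ with $\hat\beta_j=0$. Then $Q$ is differentiable along $v$ at $\hat\theta$, with derivative zero. The Cauchy–Schwarz inequality and (C.1) give
$$
\Big|\sum_{j\le k}w_j\operatorname{sign}(\hat\beta_j)v_j\Big|=\frac{|v^\top R\Delta|}{n\lambda}\le\Big(\frac{2k\,v^\top Rv}{n\lambda}\Big)^{1/2}. \tag{E.1}
$$

**Theorem 3(c).** Use pins alone, with $\eta=0$ and $\zeta=(\iota s_1/n)^{1/2}$. By (D.2), $\hat\beta_2=\zeta+O_p(n^{-3})$.

**Theorem 3(b).** Use the full construction with $\eta=\zeta=0$. Since $\lambda\sqrt s\to\infty$, we can choose $\kappa=o(\lambda)$ with $\kappa\sqrt s\to\infty$. If $\hat\beta_1\ne0$, then (E.1) and (D.7) give
$$
c\le w_1\le O_p\big(\sqrt{\kappa/\lambda}\big)=o_p(1).
$$
Hence $P(\hat\beta_1=0)\to1$.

**Theorem 2(b).** Put $b_n=\min\{1,\lambda^{1/2}s^{1/4}\}$. By passing to subsequences, we may assume that either $b_n=O(\sqrt{s/n})$ or $\sqrt{s/n}=o(b_n)$. In the first case $D_n=o(\sqrt{s/n})$, and Theorem 3(c) gives the result.

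In the second case, choose a sequence $D$ with $D_n+\sqrt{s/n}=o(D)$ and $D=o(b_n)$. Then $D\to0$ and $D^2=o(\lambda\sqrt s)$. We can therefore choose $\kappa\to0$ with $\kappa\sqrt s\to\infty$ and $\kappa D^2/\lambda\to0$. Use the full construction with $\eta=1/n$ and $\zeta=D/n$. By (D.2) and (B.3),
$$
n\tilde\beta_2=D\{1+o_p(1)\},\qquad n\hat\beta_2=\hat\beta_1-\beta_{01}+D+O_p(n^{-2}). \tag{E.2}
$$

The first relation gives $w_2\eta=\{1+o_p(1)\}/D$. If $\hat\beta_1$ and $\hat\beta_2$ are both nonzero, however, (E.1) and (D.7) give
$$
w_2\eta\le w_1+O_p\big(\sqrt{\kappa/\lambda}\big)=o_p(1/D).
$$
With probability tending to one, therefore, one of the two coefficients vanishes. If $\hat\beta_1=0$, the error is at least $|\beta_{01}|$. If $\hat\beta_2=0$, the second relation in (E.2) gives $\hat\beta_1-\beta_{01}=-D\{1+o_p(1)\}$. In both cases $\|\hat\beta-\beta_0\|\ge D/2\ge D_n$ with probability tending to one. ∎
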